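# Approximating Eigenspaces from a Subspace Without the Uniform Separation Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(L,X)$ be an eigenpair of a general matrix $A$, so that $AX=XL$, and suppose that the eigenvalues of $L$ are distinct from the remaining eigenvalues of $A$. Let $\epsilon$ be the sine of the angle between the column space of $X$ and a subspace $\mathcal W$ with basis $W$. Jia and Stewart showed that Ritz pairs from $\mathcal W$ converge to $(L,X)$ as $\epsilon\to0$ under a uniform separation condition. We remove this condition by changing the extraction step. The new step is deterministic and uses only $W$ and $AW$. Given a contour that separates the wanted eigenvalues from the others, it produces a subspace whose error is at most an explicit multiple of $\epsilon/\sqrt{1-\epsilon^2}$ for every $\epsilon<1$. The multiple depends neither on $\mathcal W$ nor on its dimension. For small $\epsilon$, one correction gives a first-order constant that, among methods using the same data, is worst-case optimal in the Frobenius norm and optimal within a factor of two in the spectral norm. With a few more corrections, Ritz values that approximate the wanted eigenvalues can replace the contour, provided $\epsilon$ is below a threshold that depends on the dimension of $\mathcal W$. The eigenvalues of $L$ may be multiple or defective.

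## 1. Introduction

A projection method for a large eigenvalue problem has two tasks. It must build a subspace $\mathcal W$ that nearly contains a desired eigenspace $\mathcal X$ of the matrix $A$, and it must then locate an approximation to $\mathcal X$ inside $\mathcal W$. This paper treats the second task. If $X$ is an orthonormal basis for $\mathcal X$ and $AX=XL$, the customary tool is the Rayleigh–Ritz procedure.

> **(1.1)**
> 1. Form $B=W^HAW$, where $W$ is an orthonormal basis for $\mathcal W$.
> 2. Reduce $B$ unitarily to the form $\begin{pmatrix}N&*\\0&C\end{pmatrix}$, where the eigenvalues of $N$ approximate those of $L$.
> 3. Return $(N,\tilde X)=(N,WZ)$, where $Z$ consists of the leading columns of the reducing transformation.

Let $\ell=\dim\mathcal X$, $p=\dim\mathcal W$, and $\epsilon=\sin\angle(\mathcal X,\mathcal W)$. Jia and Stewart [10, Theorem 5.2 and Corollary 5.3] proved that if $\operatorname{sep}(N,C)$ stays bounded away from zero, then, after a unitary change of basis,

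$$
\sin\angle(\tilde X,X),\ \frac{\|N-L\|}{\|A\|}\ \le\ \Bigl(1+\frac{2\|A\|}{\operatorname{sep}(L,C)}\Bigr)\epsilon+O(\epsilon^2). \tag{1.2}
$$

Their hypothesis is called the uniform separation condition. It concerns the matrix $C$, which varies with $\mathcal W$, and without it the Ritz pairs can fail to converge even when $A$ is Hermitian. Separation in the projected problem also enters Stewart's later bound [16], the analysis of harmonic Ritz vectors [7], and the recent theory of Jia and M. Liu for invariant pairs of nonlinear problems [8].

Two remedies are known for eigenvectors. The first is Jia's refined Ritz vector [6], which converges without the condition [10, Theorem 7.1]. Its error bound contains the error in the Ritz value, which may be of order $\epsilon^{1/p}$. Jia and T. Liu [9] have used refined vectors to treat multiple eigenvalues of diagonalizable matrices. The second is Shao's randomized Rayleigh–Ritz procedure [15], which has the strongest guarantee known to us. For a simple eigenvalue $\lambda$ and sufficiently small $\epsilon$, it attains an error $O(\epsilon)$ with probability at least $1-4\delta$. Apart from a logarithmic factor, the constant is of order $p\,\delta^{-1/2}\|A-\lambda I\|/\operatorname{sep}(\lambda,M)$, where $M$ is the compression of $A$ to $\mathcal X^\perp$.

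Neither remedy covers a general eigenspace. Jia and Stewart considered refined Ritz bases and identified two obstacles [10, §7]. They had no efficient way to compute such a basis, and their convergence argument needed a convergent eigenblock $N$, which brought back the uniform separation condition.

We give an extraction procedure that avoids both obstacles. It applies whenever $L$ and $M$ have no common eigenvalue. From $W$, $AW$, and a contour $\Gamma$ that separates their spectra we construct a Hermitian matrix of order $p$. The eigenvectors for its $\ell$ smallest eigenvalues yield a basis $\tilde X$ with

$$
\sin\angle(\tilde X,X)\le\frac{2\|A\|}{\operatorname{sep}_\Gamma(L,M)}\,\frac{\epsilon}{\sqrt{1-\epsilon^2}}\qquad\text{for all }\epsilon<1. \tag{1.3}
$$

Here $\operatorname{sep}_\Gamma(L,M)>0$ depends only on $L$, $M$, and $\Gamma$. When $\Gamma$ is a circle, the work is of the same order as in (1.1). One correction within $\mathcal W$ then yields a pair $(\hat N,\hat X)$ that satisfies, after a unitary change of basis,

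$$
\sin\angle(\hat X,X),\ \frac{\|\hat N-L\|}{\|A\|}\ \le\ \frac{2\|A\|}{\operatorname{sep}(L,M)}\,\epsilon+O(\epsilon^2), \tag{1.4}
$$

uniformly in $\mathcal W$ and $p$. Thus the varying matrix $C$ in (1.2) is replaced by the fixed matrix $M$.

Several ingredients are borrowed. Contour integrals are used to generate subspaces in [13, 14], and Morikuni [11] integrates pseudoinverses of rectangular pencils. The integrals that define $\operatorname{sep}_\Gamma$ are of the kind used in the theory of spectral dichotomy [4]. Testing a minimum residual problem with the projection of the exact solution is the device of [10, Theorem 7.1]. The correction is a least squares version of Newton's method for eigenspaces [3]. To our knowledge, the Hermitian form on which the extraction rests and the resulting bounds for eigenspaces are new.

Sections 2 and 3 collect the tools and define the procedure. Section 4 proves (1.3), and Section 5 shows how to carry out the procedure without quadrature. Section 6 treats the correction and proves (1.4). In Section 7 we replace the contour by Ritz values, and in Section 8 we prove a lower bound for all methods. A short discussion ends the paper.

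## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A statement about $\|\cdot\|_*$ holds for either matrix norm, used consistently. The spectrum of $A$ is $\Lambda(A)$, the orthogonal projector onto $\mathcal V$ is $P_{\mathcal V}$, and $z-A$ means $zI-A$.

Throughout, $A$ is a complex matrix of order $n$, the matrix $(X\ X_\perp)$ is unitary, and

$$
(X\ X_\perp)^HA\,(X\ X_\perp)=\begin{pmatrix}L&G\\0&M\end{pmatrix},\qquad \Lambda(L)\cap\Lambda(M)=\emptyset, \tag{2.1}
$$

where $L$ has order $\ell$ and $1\le\ell<n$. In the terminology of [10], $(L,X)$ is a simple orthonormal eigenpair. Note that $X_\perp^HA=MX_\perp^H$.

If $U$ is an orthonormal basis for $\mathcal U$, we set

$$
d_*(\mathcal U,\mathcal V)=\|(I-P_{\mathcal V})U\|_* .
$$

In the spectral norm this is $\sin\angle(\mathcal U,\mathcal V)$. On subspaces of a fixed dimension $d_*$ is a metric [17]. We let bases stand for the subspaces they span.

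The Sylvester operator $\mathbf SP=MP-PL$ is nonsingular. Define

$$
\operatorname{sep}_*(L,M)=\min_{\|P\|_*=1}\|\mathbf SP\|_*,\qquad
\kappa_*=\frac{\max_{\|P\|_*=1}\|\mathbf SP\|_*}{\operatorname{sep}_*(L,M)},
$$

and drop the subscript for the spectral norm. Then

$$
1\le\kappa_*\le 2\|A\|/\operatorname{sep}_*(L,M). \tag{2.2}
$$

The following lemma reduces the convergence of pairs to the convergence of subspaces.

**Lemma 2.1.** *Let $\tilde X$ have $\ell$ orthonormal columns, let $N=\tilde X^HA\tilde X$, and let $\sigma=\sin\angle(\tilde X,X)$. There is a unitary matrix $U$ such that*

$$
\|\tilde XU-X\|\le\sigma+\sigma^2,\qquad \|U^HNU-L\|\le(\sigma+3\sigma^2)\|A\|.
$$

*Proof.* By the polar decomposition we can choose $U$ so that $Y_1=X^H\tilde XU$ is positive semidefinite. Let $Y_2=X_\perp^H\tilde XU$. Then $\|Y_2\|=\sigma$ and $Y_1^2=I-Y_2^HY_2$, whence $\|I-Y_1\|\le\sigma^2$. The bounds follow from

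$$
\tilde XU-X=X(Y_1-I)+X_\perp Y_2,\qquad U^HNU=Y_1LY_1+Y_1GY_2+Y_2^HMY_2 .\qquad\square
$$

We will use three published results.

*The direct rotation* [2]. If two subspaces of equal dimension have largest canonical angle $\theta<\pi/2$, then some unitary $V$ with $\|V-I\|=2\sin(\theta/2)$ maps one onto the other.

*The Kantorovich inequality* [5]. If $T$ is a positive definite operator with condition number $k^2$ on a finite-dimensional inner product space, then for every $v$

$$
\|Tv\|\,\|v\|\le\tfrac12(k+k^{-1})\langle Tv,v\rangle . \tag{2.3}
$$

*The convergence of Ritz values* [10, Theorem 4.1 and Corollary 4.2]. Let $\lambda_1,\dots,\lambda_\ell$ be the eigenvalues of $L$, and let $t=\epsilon/\sqrt{1-\epsilon^2}$. Then $B$ has eigenvalues $\nu_1,\dots,\nu_\ell$ with $|\lambda_i-\nu_i|\le4\|A\|(2+t)^{1-1/p}t^{1/p}$. For $\epsilon\le1/\sqrt2$ this implies

$$
|\lambda_i-\nu_i|\le12\|A\|\epsilon^{1/p},\qquad i=1,\dots,\ell . \tag{2.4}
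$$

## 3. The setting

Let $\mathcal W$ have dimension $p\ge\ell$ and orthonormal basis $W$. Put

$$
\epsilon_*=d_*(\mathcal X,\mathcal W),\qquad B=W^HAW,\qquad R=AW-WB,
$$

so that $W^HR=0$. We assume that $\epsilon=\sin\angle(\mathcal X,\mathcal W)<1$.

The projection $X_W=P_{\mathcal W}X$ will serve as a test matrix. Let

$$
s=\min_{\tau\in\mathbb C}\bigl(\|A-\tau\|+\|L-\tau\|\bigr)\le2\|A\| .
$$

With $E=X-X_W$ we have $AX_W-X_WL=E(L-\tau)-(A-\tau)E$ for every $\tau$. Hence, for all $\xi\in\mathbb C^\ell$,

$$
\|AX_W-X_WL\|\le s\epsilon,\qquad \|X_W\xi\|^2\ge(1-\epsilon^2)\|\xi\|^2 . \tag{3.1}
$$

A *contour* $\Gamma$ is a finite union of positively oriented, piecewise smooth Jordan curves that have disjoint closed interiors and do not meet $\Lambda(A)$. It is *separating* if $\Lambda(L)$ lies inside it and $\Lambda(M)$ lies outside. A separating contour specifies which eigenspace is wanted. It places no restriction on the Ritz values, which may lie inside, outside, or on $\Gamma$. We write $d\mu=|dz|/2\pi$.

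A vector $w$ belongs to $\mathcal X$ exactly when the solution of $(z-A)u(z)=w$ satisfies $\frac1{2\pi i}\oint_\Gamma u\,dz=w$. We retain this integral condition, confine $u$ to $\mathcal W$, and measure how well the linear systems can then be solved. For $w\in\mathcal W$ define

$$
q(w)=\min\Bigl\{\int_\Gamma\|w-(z-A)u(z)\|^2d\mu\ :\ u\in L^2(\Gamma;\mathcal W),\ \ \frac1{2\pi i}\oint_\Gamma u\,dz=w\Bigr\}. \tag{3.2}
$$

This function is a Hermitian form that can be computed from $B$ and $R^HR$. To exhibit it, note that

$$
D(z)=W^H(z-A)^H(z-A)W=(z-B)^H(z-B)+R^HR
$$

is positive definite on $\Gamma$, and set

$$
J_0=\int_\Gamma D^{-1}d\mu,\qquad J_1=\frac1{2\pi i}\oint_\Gamma D^{-1}(z-B)^Hdz,\qquad J_2=\int_\Gamma\bigl[I-(z-B)D^{-1}(z-B)^H\bigr]d\mu .
$$

**Lemma 3.1.** *For any contour the minimum in (3.2) is attained, and $q(Wy)=y^HHy$, where*

$$
H=J_2+(I-J_1)^HJ_0^{-1}(I-J_1). \tag{3.3}
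$$

*Proof.* Write $w=Wy$, $u=Wv$, and $e=v-D^{-1}(z-B)^Hy$. Completing the square shows that the integral to be minimized equals $y^HJ_2y+\int e^HDe\,d\mu$. Write $dz/2\pi i=\vartheta\,d\mu$, where $|\vartheta|=1$. The constraint becomes $\int\vartheta e\,d\mu=f$, where $f=(I-J_1)y$.

The function $e_0=\bar\vartheta D^{-1}J_0^{-1}f$ satisfies the constraint. For any other $e$ that does,

$$
\int e_0^HD(e-e_0)\,d\mu=f^HJ_0^{-1}\int\vartheta(e-e_0)\,d\mu=0 .
$$

Thus $e_0$ is the minimizer, and $\int e_0^HDe_0\,d\mu=f^HJ_0^{-1}f$. $\square$

The procedure is as follows.

> **(3.4)**
> 1. Form $B$, $R^HR$, and the positive semidefinite matrix $H$.
> 2. Let $h_1\le\dots\le h_p$ be the eigenvalues of $H$, and let $Z$ consist of orthonormal eigenvectors for $h_1,\dots,h_\ell$.
> 3. Return $(N,\tilde X)=(Z^HBZ,\,WZ)$.

If $h_\ell=h_{\ell+1}$, any choice of $Z$ is allowed.

## 4. The convergence of the extracted pairs

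We proceed in two steps. We first isolate two inequalities that make a Hermitian form suitable for extraction, and then verify them for (3.2). The first step will be used again in Sections 5 and 7.

**Lemma 4.1.** *Let $H$ be any positive semidefinite matrix of order $p$, and let $q(Wy)=y^HHy$. Suppose that for some $\alpha>0$ and $\beta\ge0$*

$$
\|X_\perp^Hw\|^2\le\alpha^2q(w)\quad(w\in\mathcal W),\qquad q(X_W\xi)\le\beta^2\|\xi\|^2\quad(\xi\in\mathbb C^\ell). \tag{4.1}
$$

*Then steps 2 and 3 of (3.4) give*

$$
h_\ell\le\frac{\beta^2}{1-\epsilon^2},\qquad \sin\angle(\tilde X,X)\le\alpha\sqrt{h_\ell}.
$$

*If $p>\ell$, then also $h_{\ell+1}\ge\alpha^{-2}$.*

*Proof.* By (3.1) the column space of $X_W$ has dimension $\ell$, and on it $q(w)\le\beta^2\|w\|^2/(1-\epsilon^2)$. The Courant–Fischer theorem gives the bound on $h_\ell$. A unit vector $w$ in the column space of $\tilde X$ has $q(w)\le h_\ell$, so that $\|X_\perp^H\tilde X\|\le\alpha\sqrt{h_\ell}$. Finally, every subspace of $\mathcal W$ of dimension $\ell+1$ contains a unit vector $w$ orthogonal to $\mathcal X$. For this vector $q(w)\ge\alpha^{-2}$, and the Courant–Fischer theorem applies again. $\square$

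For a separating contour define

$$
g_L=\Bigl\|\int_\Gamma(z-L)^{-H}(z-L)^{-1}d\mu\Bigr\|,\qquad g_M=\Bigl\|\int_\Gamma(z-M)^{-1}(z-M)^{-H}d\mu\Bigr\|,
$$

and let $\operatorname{sep}_\Gamma(L,M)=(g_Lg_M)^{-1/2}$. These quantities do not involve $\mathcal W$. The following is our main theorem.

**Theorem 4.2.** *Let $\Gamma$ be a separating contour. For every subspace $\mathcal W$ with $\epsilon<1$, the procedure (3.4) gives*

$$
\sin\angle(\tilde X,X)\le\sqrt{g_Mh_\ell}\le\frac{s}{\operatorname{sep}_\Gamma(L,M)}\,\frac{\epsilon}{\sqrt{1-\epsilon^2}} . \tag{4.2}
$$

*If $p>\ell$, then $h_{\ell+1}\ge1/g_M$.*

*Proof.* Let $w\in\mathcal W$, let $u$ be the minimizer in (3.2), and let $r(z)=w-(z-A)u(z)$. Since $X_\perp^H(z-A)=(z-M)X_\perp^H$,

$$
(z-M)^{-1}X_\perp^Hr(z)=(z-M)^{-1}X_\perp^Hw-X_\perp^Hu(z).
$$

The first term on the right is analytic inside $\Gamma$. By Cauchy's theorem and the constraint on $u$,

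$$
X_\perp^Hw=-\frac1{2\pi i}\oint_\Gamma(z-M)^{-1}X_\perp^Hr(z)\,dz . \tag{4.3}
$$

For any unit vector $v$, the Cauchy–Schwarz inequality now gives

$$
|v^HX_\perp^Hw|^2\le\int_\Gamma\|(z-M)^{-H}v\|^2d\mu\int_\Gamma\|r\|^2d\mu\le g_M\,q(w).
$$

This is the first inequality in (4.1), with $\alpha^2=g_M$.

For the second, let $w=X_W\xi$ and take $u(z)=X_W(z-L)^{-1}\xi$. This function has values in $\mathcal W$, and it satisfies the constraint because $\Gamma$ encloses $\Lambda(L)$. Its residual is

$$
w-(z-A)u(z)=(AX_W-X_WL)(z-L)^{-1}\xi . \tag{4.4}
$$

By (3.1), $q(w)\le s^2\epsilon^2g_L\|\xi\|^2$. Lemma 4.1 with $\beta=s\epsilon\sqrt{g_L}$ completes the proof. $\square$

Combining the theorem with Lemma 2.1 gives the convergence of pairs.

**Corollary 4.3.** *Fix a separating contour. Along any sequence of subspaces with $\epsilon\to0$, of bounded or unbounded dimension, there are unitary matrices $U$ such that $(U^HNU,\tilde XU)=(L,X)+O(\epsilon)$.*

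The theorem shows that $H$ always has the separation that had to be assumed for $B$. Its $\ell$ smallest eigenvalues are $O(\epsilon^2)$, and the rest are at least $1/g_M$. Moreover, $\epsilon\le\sin\angle(\tilde X,X)$ because $\tilde X$ lies in $\mathcal W$. Hence for small $\epsilon$ the computable number $\sqrt{h_\ell}$ lies between two fixed positive multiples of $\epsilon$.

It remains to compare $\operatorname{sep}_\Gamma$ with familiar quantities. The formula $P=-\frac1{2\pi i}\oint_\Gamma(z-M)^{-1}(\mathbf SP)(z-L)^{-1}dz$ and the Cauchy–Schwarz inequality show that $\operatorname{sep}_\Gamma\le\operatorname{sep}$. In the other direction, suppose that

$$
\|L-\tau\|\le a<\rho<b\le\|(M-\tau)^{-1}\|^{-1},
$$

and let $\Gamma$ be the circle $|z-\tau|=\rho$. Expanding the resolvents in powers of $z-\tau$ gives $g_L\le\rho/(\rho^2-a^2)$ and $g_M\le\rho/(b^2-\rho^2)$. Thus

$$
\operatorname{sep}_\Gamma(L,M)^2\ge(\rho^2-a^2)(b^2-\rho^2)/\rho^2 . \tag{4.5}
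$$

For $a>0$ and $\rho=\sqrt{ab}$ we get $\operatorname{sep}_\Gamma\ge b-a$, the gap in the $\sin\Theta$ theorem of Davis and Kahan [2]. For $\ell=1$ and $\tau=\lambda$ we get $\operatorname{sep}_\Gamma^2\ge\operatorname{sep}(\lambda,M)^2-\rho^2$.

## 5. Computing the Hermitian form

For circles, the integrals in (3.3) need not be evaluated. The minimization (3.2) becomes a linear-quadratic control problem, to which the classical dynamic programming argument applies.

For a positive semidefinite $T$ and a scalar $\nu$ let

$$
\Phi_\nu(T)=R^HR+(B-\nu)^HT(I+T)^{-1}(B-\nu).
$$

Since $\|(A-\nu)Wy-Wv\|^2=\|(B-\nu)y-v\|^2+\|Ry\|^2$, completing the square gives

$$
\|(A-\nu)Wy-Wv\|^2+v^HTv=y^H\Phi_\nu(T)y+\bigl\|(I+T)^{1/2}\bigl[v-(I+T)^{-1}(B-\nu)y\bigr]\bigr\|^2 . \tag{5.1}
$$

The matrix $H$ for the circle $|z-\tau|=\rho$ is $\rho$ times the matrix for $(A-\tau)/\rho$ and the unit circle. It therefore suffices to treat the unit circle.

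**Theorem 5.1.** *Suppose that the unit circle $\Gamma$ does not meet $\Lambda(A)$. Then $H$ is the unique positive semidefinite solution of*

$$
H=R^HR+B^HH(I+H)^{-1}B \tag{5.2}
$$

*for which $(I+H)^{-1}B$ has spectral radius less than one.*

*Proof.* Let $w=Wy$ and expand $u(z)=\sum_{k\in\mathbb Z}Wy_kz^{-k-1}$. The constraint says that $y_0=y$. The coefficient of $z^{-k}$ in $w-(z-A)u$ is $AWy_{k-1}-Wy_k$ for $k\ne0$ and $AWy_{-1}$ for $k=0$. The coefficients with $k\le0$ involve only the $y_j$ with $j<0$. These vectors occur nowhere else and may be set to zero. By Parseval's identity,

$$
y^HHy=\min\sum_{k\ge0}\|AWy_k-Wy_{k+1}\|^2, \tag{5.3}
$$

where the minimum is over square summable sequences with $y_0=y$.

Minimizing first over $y_2,y_3,\dots$ gives $y^HHy=\min_v\bigl(\|AWy-Wv\|^2+v^HHv\bigr)$. By (5.1), $H=\Phi_0(H)$, which is (5.2). The tail of a minimizing sequence is again minimizing, so (5.1) also gives $y_{k+1}=(I+H)^{-1}By_k$ for such a sequence. This sequence tends to zero for every $y$, so the spectral radius is less than one.

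Conversely, let $T$ be a positive semidefinite solution with the same property. Summing (5.1) along a square summable sequence shows that the sum in (5.3) is at least $y^HTy$. Equality holds for the sequence $y_{k+1}=(I+T)^{-1}By_k$, which is square summable. Hence $T=H$. $\square$

Equation (5.2) is a discrete algebraic Riccati equation, and $H$ is its stabilizing solution. It can be obtained from a generalized eigenvalue problem of order $2p$ [12]. Once $AW$ is known, the procedure (3.4) therefore takes $O(np^2)$ operations to form $B$ and $R^HR$ and, with the usual count for dense eigenvalue problems, $O(p^3)$ further operations.

A single circle may not separate $\Lambda(L)$ from $\Lambda(M)$, but a union of circles always can. The circles can be treated one at a time. Recall that the parallel sum $H_1:H_2=H_1(H_1+H_2)^\dagger H_2$ of positive semidefinite matrices satisfies [1]

$$
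y^H(H_1:H_2)y=\min_{y_1+y_2=y}\bigl(y_1^HH_1y_1+y_2^HH_2y_2\bigr).
$$

**Theorem 5.2.** *Let the separating contour $\Gamma$ consist of circles $\Gamma_1,\dots,\Gamma_m$, and let $H_j$ be the matrix (3.3) for $\Gamma_j$. Then Theorem 4.2 holds, with the same constants, when $H$ is replaced by $H_1:\dots:H_m$.*

*Proof.* Let $q_j$ be the form for $\Gamma_j$. The form of the parallel sum is $q(w)=\min\sum_jq_j(w_j)$, taken over $w_j\in\mathcal W$ with $\sum_jw_j=w$. No $\Gamma_j$ encloses an eigenvalue of $M$, so (4.3) holds for each $w_j$ on $\Gamma_j$. Adding these identities and applying the Cauchy–Schwarz inequality on $\Gamma$ gives $\|X_\perp^Hw\|^2\le g_Mq(w)$.

Now let $\Pi_j$ be the spectral projector of $L$ for the eigenvalues inside $\Gamma_j$, so that $\sum_j\Pi_j=I$. For $w=X_W\xi$ take $w_j=X_W\Pi_j\xi$ and $u_j(z)=X_W(z-L)^{-1}\Pi_j\xi$. These satisfy the constraints, and (4.4) gives

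$$
q_j(w_j)\le s^2\epsilon^2\int_{\Gamma_j}\|(z-L)^{-1}\Pi_j\xi\|^2d\mu .
$$

In the Laurent expansion on $\Gamma_j$ about its center, $(z-L)^{-1}\Pi_j\xi$ has only negative powers, while $(z-L)^{-1}(I-\Pi_j)\xi$ has only nonnegative powers. The two functions are orthogonal on $\Gamma_j$, so deleting $\Pi_j$ does not decrease the integral. Summing over $j$ gives $q(w)\le s^2\epsilon^2g_L\|\xi\|^2$, and Lemma 4.1 applies. $\square$

## 6. Residual correction

The constant in (4.2) depends on the contour. We now remove this dependence from the first-order term by a correction that stays within $\mathcal W$. Let $\tilde X=WZ$ have $\ell$ orthonormal columns, let $(Z\ Z_\perp)$ be unitary, and let $N=Z^HBZ$.

> **(6.1)**
> 1. Among the matrices $Y=W(Z+Z_\perp K)$, find one that minimizes $\|(I-\tilde X\tilde X^H)(AY-YN)\|_*$.
> 2. Return an orthonormal basis $\hat X$ for its column space, together with $\hat N=\hat X^HA\hat X$.

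The quantity to be minimized is the norm of

$$
\begin{pmatrix}Z_\perp^HB(Z+Z_\perp K)-KN\\ R(Z+Z_\perp K)\end{pmatrix},
$$

in which $R$ may be replaced by the triangular factor of its QR factorization. In the Frobenius norm this is a linear least squares problem with $(p-\ell)\ell$ unknowns, which can be solved in $O(p^3\ell^3)$ operations. In the spectral norm it is a semidefinite program whose size does not depend on $n$.

Set

$$
\omega=\frac{\|A\|}{\operatorname{sep}_*(L,M)},\qquad
c_*=\begin{cases}\kappa&\text{for the spectral norm},\\ \frac12(\kappa_F+\kappa_F^{-1})&\text{for the Frobenius norm}.\end{cases}
$$

By (2.2), $\omega\ge\frac12$ and $c_*\ge1$.

**Lemma 6.1.** *If $d=d_*(\tilde X,X)$ satisfies $\omega d\le1/40$, then*

$$
d_*(\hat X,X)\le(1+12\omega d)\,c_*\epsilon_*+3\omega d^2 . \tag{6.2}
$$

*Proof.* The subspaces that (6.1) can return do not depend on the choice of orthonormal bases. We may therefore take $\tilde X=VX$ and $\tilde X_\perp=VX_\perp$, where $V$ is the direct rotation. Since $d\le1/20$, we have $\|V-I\|\le1.01d$. Write

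$$
(\tilde X\ \tilde X_\perp)^HA\,(\tilde X\ \tilde X_\perp)=\begin{pmatrix}N&\tilde G\\F&\tilde M\end{pmatrix},\qquad \tilde{\mathbf S}P=\tilde MP-PN .
$$

Both $\|N-L\|$ and $\|\tilde M-M\|$ are at most $2.02\|A\|d$. Hence, in the induced norm, $\tilde{\mathbf S}$ differs from $\mathbf S$ by at most $\eta\operatorname{sep}_*(L,M)$, where $\eta=5\omega d\le1/8$. Let $\tilde\sigma=\operatorname{sep}_*(N,\tilde M)$, and define $\tilde c$ from $\tilde{\mathbf S}$ as $c_*$ is defined from $\mathbf S$. The functions $k$ and $\frac12(k+k^{-1})$ are increasing for $k\ge1$, and multiplying $k$ by $t\ge1$ multiplies them by at most $t$. Therefore

$$
\tilde\sigma\ge(1-\eta)\operatorname{sep}_*(L,M),\qquad \tilde c\le\frac{1+\eta}{1-\eta}\,c_* . \tag{6.3}
$$

The space $\mathcal X$ has a basis $\tilde X+\tilde X_\perp P=XQ$. The singular values of $P$ are tangents of canonical angles between $\tilde X$ and $X$, so that $\|P\|_*\le d/\sqrt{1-d^2}$ and $\|Q\|\le1/\sqrt{1-d^2}$. The invariance of $\mathcal X$ gives

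$$
F+\tilde{\mathbf S}P=P\tilde GP=:\Delta,\qquad \|\Delta\|_*\le\frac{\|A\|d^2}{1-d^2}. \tag{6.4}
$$

Let $\mathcal K$ be the linear space of $(n-\ell)\times\ell$ matrices $K$ for which the columns of $\tilde X_\perp K$ lie in $\mathcal W$. The correction selects $Y=\tilde X+\tilde X_\perp\hat K$, where $\hat K$ minimizes

$$
\|F+\tilde{\mathbf S}K\|_*=\|\tilde{\mathbf S}(K-P)+\Delta\|_*
$$

over $\mathcal K$. Because $\tilde X$ lies in $\mathcal W$, the matrix $K_1=\tilde X_\perp^HP_{\mathcal W}\tilde X_\perp P$ belongs to $\mathcal K$, and $\tilde X_\perp(P-K_1)=(I-P_{\mathcal W})XQ$. Thus

$$
\|P-K_1\|_*\le\epsilon_*/\sqrt{1-d^2}. \tag{6.5}
$$

We claim that

$$
\|\hat K-P\|_*\le\tilde c\,\|P-K_1\|_*+2\|\Delta\|_*/\tilde\sigma . \tag{6.6}
$$

For the spectral norm this follows from $\|\tilde{\mathbf S}(\hat K-P)\|\le\|\tilde{\mathbf S}(K_1-P)\|+2\|\Delta\|$, which holds by the minimality of $\hat K$.

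For the Frobenius norm, let $K_0$ minimize $\|\tilde{\mathbf S}(K-P)\|_F$ over $\mathcal K$. Then $\tilde{\mathbf S}K_0$ and $\tilde{\mathbf S}\hat K$ are the orthogonal projections of $\tilde{\mathbf S}P$ and $\tilde{\mathbf S}P-\Delta$ onto $\tilde{\mathbf S}\mathcal K$. It follows that $\|\hat K-K_0\|_F\le\|\Delta\|_F/\tilde\sigma$. Put $P_0=P-K_0$ and $\mathbf T=\tilde{\mathbf S}^H\tilde{\mathbf S}$, where the adjoint refers to the Frobenius inner product. The normal equations say that $\mathbf TP_0\perp\mathcal K$, so

$$
\langle\mathbf TP_0,P_0\rangle=\langle\mathbf TP_0,P-K_1\rangle\le\|\mathbf TP_0\|_F\|P-K_1\|_F .
$$

By (2.3), $\|P_0\|_F\le\tilde c\,\|P-K_1\|_F$. This proves (6.6).

Finally, $Y^HY=I+\hat K^H\hat K$ and $X_\perp^HY=X_\perp^H\tilde X_\perp(\hat K-P)$, so that $d_*(\hat X,X)\le\|\hat K-P\|_*$. From (6.3)–(6.6),

$$
d_*(\hat X,X)\le\frac{1+\eta}{(1-\eta)\sqrt{1-d^2}}\,c_*\epsilon_*+\frac{2\omega d^2}{(1-\eta)(1-d^2)} .
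$$

Here $(1+\eta)/(1-\eta)\le1+\frac{80}{7}\omega d\le\frac97$ and $(1-d^2)^{-1/2}\le1+d^2\le1+\omega d/10$. Their product is at most $1+12\omega d$. The last term is at most $3\omega d^2$. $\square$

Theorem 4.2 supplies a starting basis with $d=O(\epsilon)$, since $d_*(\tilde X,X)\le\|I_\ell\|_*\sin\angle(\tilde X,X)$. We obtain the following theorem.

**Theorem 6.2.** *Let $\Gamma$ be a separating contour, and let $\hat X$ be computed by (3.4) followed by one correction (6.1). Put*

$$
t=\frac{\|I_\ell\|_*\,s}{\operatorname{sep}_\Gamma(L,M)}\,\frac{\epsilon}{\sqrt{1-\epsilon^2}} .
$$

*If $\omega t\le1/40$, then*

$$
d_*(\hat X,X)\le(1+12\omega t)\,c_*\epsilon_*+3\omega t^2=c_*\epsilon_*+O(\epsilon^2).
$$

*Neither the threshold on $\epsilon$ nor the constant in the remainder depends on $\mathcal W$ or $p$.*

For the spectral norm, this theorem, (2.2), and Lemma 2.1 give (1.4). The theorem holds equally for the variant in Theorem 5.2.

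A less accurate start can be compensated by repeating the correction.

**Corollary 6.3.** *Let $d_k$ be the distance $d_*$ from $\mathcal X$ after $k$ corrections. If $\omega d_0\le1/40$ and $\omega c_*\epsilon_*\le1/80$, then*

$$
d_k\le b_k:=\max\Bigl\{2c_*\epsilon_*,\ \frac{(10\omega d_0)^{2^k}}{10\omega}\Bigr\}.
$$

*Once $d_k\le2c_*\epsilon_*$, every later iterate has error at most $c_*\epsilon_*+36\omega(c_*\epsilon_*)^2$.*

*Proof.* The hypotheses give $\omega b_k\le1/40$ for all $k$. If $d_k\le b_k$, then by (6.2)

$$
d_{k+1}\le1.3\,c_*\epsilon_*+3\omega b_k^2\le\max\{2c_*\epsilon_*,\,10\omega b_k^2\}\le b_{k+1},
$$

where the last step uses $10\omega(2c_*\epsilon_*)^2\le2c_*\epsilon_*$. If $d_k\le2c_*\epsilon_*$, then (6.2) gives $d_{k+1}\le c_*\epsilon_*+36\omega(c_*\epsilon_*)^2\le2c_*\epsilon_*$, and the argument repeats. $\square$

## 7. Starting from Ritz values

The procedure (1.1) identifies the wanted eigenspace by a selection of Ritz values rather than by a contour. We now show that, for small $\epsilon$, the same information suffices here. The construction uses the Ritz values one at a time, so it does not require a convergent eigenblock.

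Given scalars $\nu_1,\dots,\nu_\ell$, define for $w\in\mathcal W$

$$
q(w)=\min\Bigl\{\sum_{j=1}^{\ell}\|(A-\nu_j)w_{j-1}-w_j\|^2:\ w_j\in\mathcal W,\ w_0=w,\ w_\ell=0\Bigr\}. \tag{7.1}
$$

By (5.1), the matrix of this form is $T_1$, where

$$
T_\ell=D(\nu_\ell),\qquad T_j=\Phi_{\nu_j}(T_{j+1}),\quad j=\ell-1,\dots,1 .
$$

It can be computed from $B$ and $R^HR$ in $O(\ell p^3)$ operations. We use it in place of $H$ in (3.4). For $\ell=1$ the result is the refined Ritz vector, and the next theorem is then essentially [10, Theorem 7.1].

**Theorem 7.1.** *Suppose that no $\nu_j$ belongs to $\Lambda(M)$. Let $\chi_j(z)=(z-\nu_1)\cdots(z-\nu_j)$, with $\chi_0=1$, and put*

$$
\alpha=\Bigl(\sum_{j=1}^{\ell}\|\chi_j(M)^{-1}\|^2\Bigr)^{1/2},\qquad
\beta=s\epsilon\Bigl(\sum_{j=0}^{\ell-1}\|\chi_j(L)\|^2\Bigr)^{1/2}+\|\chi_\ell(L)\| .
$$

*The basis obtained from $T_1$ satisfies $\sin\angle(\tilde X,X)\le\alpha\beta/\sqrt{1-\epsilon^2}$.*

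*Proof.* For any sequence admissible in (7.1), let $r_j=(A-\nu_j)w_{j-1}-w_j$. Then

$$
\chi_j(M)^{-1}X_\perp^Hr_j=\chi_{j-1}(M)^{-1}X_\perp^Hw_{j-1}-\chi_j(M)^{-1}X_\perp^Hw_j .
$$

The right-hand sides sum to $X_\perp^Hw$. The Cauchy–Schwarz inequality gives $\|X_\perp^Hw\|^2\le\alpha^2q(w)$.

For $w=X_W\xi$, take $w_j=X_W\chi_j(L)\xi$ for $j<\ell$. Then $r_j=(AX_W-X_WL)\chi_{j-1}(L)\xi$ for $j<\ell$, and $r_\ell$ is given by the same expression plus $X_W\chi_\ell(L)\xi$. By (3.1) and the triangle inequality, $q(w)\le\beta^2\|\xi\|^2$. Now apply Lemma 4.1. $\square$

The term $\|\chi_\ell(L)\|$ may tend to zero as slowly as the errors in the Ritz values. A logarithmic number of corrections restores the linear rate.

**Theorem 7.2.** *There is a constant $\gamma\in(0,1/\sqrt2\,]$, depending only on $A$ and $\mathcal X$, with the following property. Suppose that $\epsilon\le\gamma^p$, and let $\nu_1,\dots,\nu_\ell$ be any Ritz values that satisfy (2.4). Let $\hat X$ be obtained from the basis of Theorem 7.1 by at least $\lceil\log_2p\rceil+2$ corrections. Then*

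$$
d_*(\hat X,X)\le c_*\epsilon_*+36\,\omega\,(c_*\epsilon_*)^2 .
$$

*Proof.* Let $\delta=\epsilon^{1/p}$, so that $\epsilon\le\delta\le\gamma$. Choose $\gamma$ so that $12\|A\|\gamma$ is at most half the distance between $\Lambda(L)$ and $\Lambda(M)$. The $\nu_j$ then lie in a fixed compact set that does not meet $\Lambda(M)$. Hence $\alpha$ and the norms $\|\chi_j(L)\|$ are bounded in terms of $A$ and $\mathcal X$ alone.

The matrix $\chi_\ell(L)$ is a polynomial in $(\nu_1,\dots,\nu_\ell)$, and by the Cayley–Hamilton theorem it vanishes at $(\lambda_1,\dots,\lambda_\ell)$. By (2.4) it is $O(\delta)$. Theorem 7.1 therefore gives $10\omega d_0\le C_0\delta$, where $C_0$ depends only on $A$ and $\mathcal X$.

Decrease $\gamma$ so that $C_0\sqrt\gamma\le1$, $\sqrt\gamma\le1/4$, and $\omega c_*\sqrt\ell\,\gamma\le1/80$. Then $10\omega d_0\le\sqrt\delta\le1/4$, and Corollary 6.3 applies. For $k=\lceil\log_2p\rceil+1$ we have $2^k\ge2p$, and so

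$$
\frac{(10\omega d_0)^{2^k}}{10\omega}\le\frac{\delta^p}{10\omega}\le\frac{\epsilon}{5}\le2c_*\epsilon_* .
$$

Thus $d_k\le2c_*\epsilon_*$, and the last assertion of the corollary gives the result. $\square$

In particular, for subspaces of bounded dimension the bound (1.4) can be attained with no contour and no hypothesis on the unselected Ritz values.

## 8. A lower bound

We now ask whether another way of using $W$ and $AW$ could give smaller constants. To answer, we construct two matrices that agree on $\mathcal W$ but have different eigenspaces.

**Theorem 8.1.** *Let $\ell\ge1$ and $\kappa_0\ge1$, and put $c_0=\frac12(\kappa_0+\kappa_0^{-1})$. There are a subspace $\mathcal W\subset\mathbb C^{3\ell}$ and matrices $A_\pm(t)$, continuous in $t\ge0$, with simple eigenpairs $(0,X_\pm(t))$ of order $\ell$ and the following properties.*

1. *$A_+(t)W=A_-(t)W$.*
2. *The two eigenspaces have the same deviation $\epsilon_*$ from $\mathcal W$. It is positive for $t>0$ and tends to zero with $t$.*
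3. *For both matrices, $\kappa_*\to\kappa_0$ as $t\to0$.*
4. *Every subspace $\mathcal U$ of dimension $\ell$ satisfies*
$$
\max_\pm d_*(\mathcal U,\mathcal X_\pm)\ge\frac{c_0\,\epsilon_*}{\sqrt{1+c_0^2t^2}} .
$$

*Proof.* Let $b=\frac12(\kappa_0-\kappa_0^{-1})$, so that $c_0^2=1+b^2$. Let $\mathcal W$ be spanned by the first $2\ell$ coordinate vectors, and set

$$
A_\pm=\begin{pmatrix}0&0&0\\0&1&b\\-c_0t&0&\pm c_0\end{pmatrix}\otimes I_\ell,\qquad
X_\pm=\frac1{\sqrt{1+c_0^2t^2}}\begin{pmatrix}1\\ \mp bt\\ \pm t\end{pmatrix}\otimes I_\ell .
$$

Then $A_\pm X_\pm=0$, and the other eigenvalues are $1$ and $\pm c_0$. The first two properties hold with $\epsilon_*=\|I_\ell\|_*\,t/\sqrt{1+c_0^2t^2}$.

Since $L=0$, the number $\kappa_*$ in either norm is the ratio of the extreme singular values of $M$. As $t\to0$ these tend to the singular values $\sigma_1\ge\sigma_2$ of $\begin{pmatrix}1&b\\0&\pm c_0\end{pmatrix}$. From $\sigma_1\sigma_2=c_0$ and $\sigma_1^2+\sigma_2^2=2c_0^2$ we get $\sigma_1/\sigma_2+\sigma_2/\sigma_1=2c_0$. Hence $\sigma_1/\sigma_2=\kappa_0$.

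Finally, $X_+^HX_-=\frac{1-c_0^2t^2}{1+c_0^2t^2}I_\ell$. Therefore

$$
d_*(\mathcal X_+,\mathcal X_-)=\frac{2c_0t\,\|I_\ell\|_*}{1+c_0^2t^2}=\frac{2c_0\epsilon_*}{\sqrt{1+c_0^2t^2}},
$$

and the fourth property follows from the triangle inequality. $\square$

A deterministic method that sees only $W$ and $AW$ returns the same subspace for $A_+$ and $A_-$, even if it is also given $L$ and a small circle about the origin. For a randomized method, taking expectations in the triangle inequality gives the same lower bound on the larger of the two expected errors.

Consider, then, bounds of the form $f(\kappa_*)\epsilon_*+o(\epsilon_*)$, where $f$ is continuous and the remainder is locally uniform in $A$, as it is in Theorem 6.2. For any such method we must have $f(\kappa)\ge\frac12(\kappa+\kappa^{-1})$. In this sense the constant of Theorem 6.2 is optimal in the Frobenius norm, and optimal within a factor of two in the spectral norm, for every $\ell$.

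The uncorrected bound is also sharp within a factor of two on these examples. If $\Gamma$ is the circle of radius $\rho<\sigma_2$ about the origin, then (4.5) gives

$$
\limsup_{t\to0}\frac{s}{\operatorname{sep}_\Gamma(L,M)}\le\frac{\sigma_1}{\sqrt{\sigma_2^2-\rho^2}},
$$

which is less than $2c_0$ for small $\rho$. Thus no method using these data can guarantee half the right-hand side of (4.2).

## 9. Discussion

The uniform separation condition is needed because of the way the Rayleigh–Ritz procedure uses its data. The matrices $W$ and $AW$ themselves determine a simple eigenspace to within $O(\epsilon)$, whatever its dimension or Jordan structure. Given a separating contour, the form (3.2) recovers the eigenspace with a bound that holds for all $\epsilon<1$ and does not involve the dimension of $\mathcal W$. The only additional quantity required is $R^HR$, which (1.1) ignores. For small $\epsilon$, one correction brings the first-order constant to the level of the lower bound, exactly in the Frobenius norm and within a factor of two in the spectral norm.

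The results have some limits. They concern the pairs produced by the new procedures, since the Ritz pairs themselves need not converge. When Ritz values replace the contour, the error bound remains independent of $p$, but the threshold $\gamma^p$ does not. The analysis is in exact arithmetic. Because $h_\ell$ is of order $\epsilon^2$, an implementation aiming at high accuracy should presumably work with a factor of $H$. Finally, we have treated only the standard eigenvalue problem, whereas [8] and [15] also cover nonlinear problems.

## References

1. W. N. Anderson, Jr. and R. J. Duffin, *Series and parallel addition of matrices*, J. Math. Anal. Appl. 26 (1969), 576–594.
2. C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal. 7 (1970), 1–46.
3. J. W. Demmel, *Three methods for refining estimates of invariant subspaces*, Computing 38 (1987), 43–57.
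4. S. K. Godunov, *Modern Aspects of Linear Algebra*, Amer. Math. Soc., Providence, 1998.
5. W. Greub and W. Rheinboldt, *On a generalization of an inequality of L. V. Kantorovich*, Proc. Amer. Math. Soc. 10 (1959), 407–415.
6. Z. Jia, *Refined iterative algorithms based on Arnoldi's process for large unsymmetric eigenproblems*, Linear Algebra Appl. 259 (1997), 1–23.
7. Z. Jia, *The convergence of harmonic Ritz values, harmonic Ritz vectors and refined harmonic Ritz vectors*, Math. Comp. 74 (2005), 1441–1456.
8. Z. Jia and M. Liu, *The Rayleigh–Ritz method for approximating minimal invariant pairs of nonlinear eigenvalue problems*, arXiv:2612.34678, 2026.
9. Z. Jia and T. Liu, *A refined CJ–SS–RR method with a reliable removal approach of spurious Ritz values for the Hermitian eigenvalue problem*, arXiv:2605.12846, 2026.
10. Z. Jia and G. W. Stewart, *An analysis of the Rayleigh–Ritz method for approximating eigenspaces*, Math. Comp. 70 (2001), 637–647.
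11. K. Morikuni, *Projection method for eigenvalue problems of linear nonsquare matrix pencils*, arXiv:2007.01183, 2020.
12. T. Pappas, A. J. Laub, and N. R. Sandell, Jr., *On the numerical solution of the discrete-time algebraic Riccati equation*, IEEE Trans. Automat. Control 25 (1980), 631–641.
13. E. Polizzi, *Density-matrix-based algorithm for solving eigenvalue problems*, Phys. Rev. B 79 (2009), 115112.
14. T. Sakurai and H. Sugiura, *A projection method for generalized eigenvalue problems using numerical integration*, J. Comput. Appl. Math. 159 (2003), 119–128.
15. N. Shao, *Stabilizing the Rayleigh–Ritz procedure by randomization*, arXiv:2604.01037, 2026.
16. G. W. Stewart, *A generalization of Saad's theorem on Rayleigh–Ritz approximations*, Linear Algebra Appl. 327 (2001), 115–119.
17. G. W. Stewart and J.-G. Sun, *Matrix Perturbation Theory*, Academic Press, Boston, 1990.
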